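# Nyström Approximation of Every Lipschitz Matrix Function in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method compresses a large kernel matrix to a few of its columns. However, using the result as an eigenvalue decomposition costs polynomially more than reading those columns. We show that this overhead can be removed. For every $n\times n$ positive semidefinite matrix $G$ and every 1-Lipschitz function $f$ with $f(0)=0$, we construct a Nyström-type matrix within $\varepsilon\,\mathrm{Tr}(G)$ of $f(G)$ in the spectral norm. It can be set up and applied to a vector in time $\tilde O(nd_\varepsilon+\varepsilon^{-2})$, where $d_\varepsilon=O(1/\varepsilon)$ is the effective dimension. For $\varepsilon\ge1/n$ this is $\tilde O(n/\varepsilon)$, which is optimal up to logarithms already for $f(x)=x$. A bilinear form of $f(G)$ takes time $\tilde O(\varepsilon^{-2})$, which is also optimal. No eigengap, eigenvalue decay or fast matrix multiplication is used. The algorithm stacks sparsely connected ensembles of small Nyström experts, each of which performs one triangular solve. As a consequence, the spectral-norm guarantee for which Li, Kwok and Lu need time $O(nk/\varepsilon^2)$ is attained in time $\tilde O(nk/\varepsilon)$.

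## 1. Introduction

Many learning algorithms use a kernel matrix $G$ only through a function of it. Kernel PCA thresholds the eigenvalues, diffusion maps raise them to a power, spectral regularization shrinks them, and a band-pass filter isolates a few of them. An eigenvalue decomposition supplies all of these functions, but its cubic cost rules it out on large data sets.

The Nyström method (Williams & Seeger, 2001) works with only $m$ columns of $G$. These determine $G$ up to a spectral error of about $\mathrm{Tr}(G)/m$, and they can be read in time $nm$. Decomposing the resulting approximation takes time $O(nm^2)$, and even decomposing its $m\times m$ inner matrix takes $O(m^3)$. When $m$ is large, the arithmetic costs far more than the data.

Kumar et al. (2010) reduced the arithmetic by averaging many small approximations. Li et al. (2010) observed that this replaces the inverse of the inner matrix by a block diagonal matrix, which loses accuracy. They used a randomized SVD of the inner matrix instead, aiming for the accuracy of a large decomposition at the price of a small one. Their time is $O(nmk)$ for rank $k$, and their error bound has the additive term $n/\sqrt m$ when $G$ has unit diagonal. The strongest form of their aim is the following question.

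> Can an arbitrary spectral computation be carried out at the full accuracy $\mathrm{Tr}(G)/m$, in essentially the time needed to read $m$ columns?

We answer yes for applying any Lipschitz function of $G$ to a vector. In the worst case, every such function is as cheap as multiplication by $G$ to the same accuracy, up to logarithms. In particular, any 1-Lipschitz function of a dense positive semidefinite (psd) matrix can be applied, with error at most the *mean* eigenvalue, in time $\tilde O(n^2)$. The eigenvalues may be $n$ times larger than this error, and the function may oscillate $n$ times over their range.

The construction returns to ensembles. Averaging removes the variance of a small expert but not its bias. We therefore design an expert whose mean is *exactly* a prescribed smooth function of $G$. Composing such functions gives arbitrarily sharp ones, so we arrange the ensembles in layers. The key point is that an expert needs input from only logarithmically many experts of the preceding layer. Each individual output is then very noisy, but the average of a layer stays accurate at every depth.

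Section 2 reviews earlier work. Section 3 gives the algorithm, its guarantees and the lower bounds. Section 4 treats low-rank approximation and spectral embedding, and Section 5 concludes. Proofs are in the appendix.

**Notations** We write $\|\cdot\|_2$ for the spectral norm, $\sigma_j(A)$ for the $j$th largest singular value, $A^+$ for the pseudo-inverse, and $\mathrm i=\sqrt{-1}$. Throughout, $G$ is psd and scaled so that $\mathrm{Tr}(G)=1$. For general trace $t$, apply the results to $G/t$ and $f(t\,\cdot)/t$, which multiplies the errors by $t$. A function $f:[0,\infty)\to\mathbb R$ is *admissible* if it is 1-Lipschitz and $f(0)=0$. A nonzero $f(0)$ only adds a multiple of $I$. For $0<\varepsilon<1$, let

$$d_\varepsilon=1+\mathrm{Tr}\big(G(G+\varepsilon I)^{-1}\big)\le 1+1/\varepsilon,\qquad L=\lceil\ln(8n/\varepsilon)\rceil .$$

The notation $\tilde O$ hides powers of $L$. "With high probability" (w.h.p.) means failure probability at most $e^{-cL}$ for any desired constant $c$. We use exact arithmetic. Reading an entry, evaluating $f$ or a fixed scalar function, and drawing from a fixed univariate distribution each cost one operation.

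A *random index* equals $i$ with probability $G_{ii}$. It can be drawn in constant time after $O(n)$ preprocessing. The matrix $X=G^{1/2}$ appears only in the analysis. For a random index $i$, the unit vector $x_i=Xe_i/\sqrt{G_{ii}}$ satisfies

$$\mathbb E\,x_ix_i^T=G. \tag{1}$$

## 2. Related Works

### 2.1. Nyström Method

Let $S\in\mathbb R^{n\times m}$ select and rescale $m$ columns, and put $H=XS$, $C=GS$ and $W=S^TGS$. If

$$\tfrac12(G+\rho I)\preceq HH^T+\rho I\preceq2(G+\rho I), \tag{2}$$

then $\tilde G=C(W+\rho I)^{-1}C^T$ is within $2\rho$ of $G$. Condition (2) can be met with $\tilde O(d_\rho)$ columns (Alaoui & Mahoney, 2015; Musco & Musco, 2017).

The eigenpairs of $\tilde G$ come from a generalized eigenproblem involving $W$ and $C^TC$. Bhattacharjee et al. (2026) use the Nyström method to obtain eigenvectors with residual $\varepsilon$ from $\tilde O(1/\varepsilon)$ columns. Forming $C^TC$ for that many columns takes time $\tilde O(n/\varepsilon^2)$. One can subsample $\tilde O(\varepsilon^{-2})$ rows first, as Swartworth & Woodruff (2025) do for eigenvalues. That step still reads $\tilde O(\varepsilon^{-3})$ entries and takes $\tilde O(\varepsilon^{-4})$ operations. Known fast matrix multiplication algorithms reduce these overheads but leave them polynomial when $m=n^{\Omega(1)}$.

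### 2.2. Ensembles and the Randomized Inner SVD

The ensemble method of Kumar et al. (2010) averages independent Nyström approximations, called experts. The method of Li et al. (2010) takes time $O(nmk)$. For a psd matrix $A$ with unit diagonal, their bound is

$$\mathbb E\|A-\hat A\|_2\le\zeta^{1/q}\sigma_{k+1}(A)+(1+\zeta^{1/q})\,n/\sqrt m ,$$

where $q$ is the number of power steps and $\zeta>1$ depends on the sketch sizes. An additive term $\varepsilon n$ thus calls for $m\approx\varepsilon^{-2}$.

### 2.3. Matrix Functions

Linear systems involving $\tilde G$ can be solved without forming $C^TC$ (Rudi et al., 2017), and the inner matrix can itself be inverted iteratively (Dereziński et al., 2025). Linear solvers extend to functions with a rational approximation of logarithmic degree, such as step functions (Jin & Sidford, 2019). A general Lipschitz function has no such approximation. Persson & Kressner (2023) apply operator monotone functions to a decomposed Nyström approximation.

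Polynomial filters cannot reach nearly linear time either. Take the eigenvalues $j/q^2$ for $1\le j\le q$, and an admissible $f$ with $f(j/q^2)=(-1)^j/(2q^2)$. A polynomial with error below $1/(2q^2)$ must change sign $q-1$ times. Accuracy $\varepsilon$ therefore needs degree $\Omega(\varepsilon^{-1/2})$.

Bakshi & Tang (2024) evaluate a bounded polynomial of degree $q$ to accuracy $\delta$ by running a recurrence with sparse unbiased estimators. For $\|A\|_2\le1$, their time after preprocessing is $\tilde O(q^{11}\|A\|_F^4/\delta^2)$. This is the closest earlier use of our general strategy.

Other ingredients also have precedents. Our expert is a random product formula in the spirit of Lloyd et al. (2014) and Campbell (2019), written in the compact triangular form used for Householder products (Schreiber & Van Loan, 1989). The sparse wiring resembles population dynamics (Mézard & Parisi, 2001) and random batch methods (Jin et al., 2020). To our knowledge, no earlier algorithm handles all Lipschitz functions in nearly linear time.

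## 3. Algorithm

### 3.1. Stacking Ensembles of Nyström Experts

Fix smooth functions $\chi,\phi,\theta:\mathbb R\to[0,1]$ with compact support in $(0,\infty)$ such that:

- $\chi$ is supported in $[1/2,2]$, and $\sum_{j\in\mathbb Z}\chi(2^js)=1$ for $s>0$;
- $\phi=1$ on $[1/2,2]$, and $\phi$ is supported in $[1/4,3]$;
- $\theta=1$ on $[1/4,3]$.

Put $\psi(s)=e^{\mathrm is}\theta(s)$. Then $|\psi|\le1$, and

$$\phi(s)\psi(s)^l=\phi(s)e^{\mathrm ils}\qquad(l\ge0). \tag{3}$$

We treat the eigenvalues near each scale $\lambda\le1$ separately. For $\varphi\in\{\phi,\psi\}$, Fourier inversion gives a Schwartz function $\nu$ with $e^s\varphi(s)=\int\nu(\xi)e^{\mathrm i\xi s}d\xi$. Algorithm 1 uses $\nu$ to build an expert from about $1/\lambda$ indices.

**Algorithm 1** Expert for $\varphi$ at scale $\lambda$.

1. Draw $\xi$ with density $|\nu|/\|\nu\|_1$, and set $w=2/(1+\mathrm i\xi)$.
2. Draw $J\sim\mathrm{Poisson}\big((1+\xi^2)/(2\lambda)\big)$ and independent random indices $i_1,\dots,i_J$.
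3. Let $S_E$ have columns $e_{i_l}/\sqrt{G_{i_li_l}}$, and let $W_{<}$ be the strictly lower triangular part of $S_E^TGS_E$.
4. Return, in implicit form,
$$E=-\|\nu\|_1\frac{\nu(\xi)}{|\nu(\xi)|}\;S_E\,(w^{-1}I+W_{<})^{-1}S_E^T .$$

Applying $E$ to a vector takes one forward substitution.

**Proposition 1.** *There is an absolute constant $\kappa\ge1$ such that, for both choices of $\varphi$,*

$$\mathbb E\,XEX=\varphi(G/\lambda),\qquad\|XEX\|_2\le\kappa\ \text{ always},\qquad\mathbb EJ^2=O(\lambda^{-2}).$$

Algorithm 2 runs Horner's rule with one ensemble of $N$ experts per step. Each expert has $D$ parents.

**Algorithm 2** Stack with coefficients $\alpha_0,\dots,\alpha_K$ at scale $\lambda$.

1. Set $Z_{K+1,j}=0$ for $j=1,\dots,N$.
2. For $t=K,\dots,0$ and $j=1,\dots,N$, independently draw an expert $E_{t,j}$ (for $\psi$ if $t\ge1$, for $\phi$ if $t=0$) and uniform parents $\pi_1,\dots,\pi_D\in\{1,\dots,N\}$. Define
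$$Z_{t,j}=E_{t,j}\Big(\alpha_tI+\frac1D\sum_{a=1}^DG\,Z_{t+1,\pi_a}\Big).$$
3. Return $Z=\frac1N\sum_jZ_{0,j}$ in implicit form.

For a vector $b$, the vector $Z_{t,j}b$ is supported on the indices of $E_{t,j}$. Computing it needs only the entries of $G$ among these indices, and between them and the parents' indices. Hence $Zb$ is obtained, in sparse form, in expected time

$$O\big((K+1)ND\lambda^{-2}\big). \tag{4}$$

It remains to pass from $XZX$ to a matrix that can be computed. For admissible $f$, define

$$g_\lambda(s)=\frac{f(\lambda s)}{\lambda}\,\chi(s)\,\frac{(1+s)^2}{s},\qquad\Phi^0_\lambda=\lambda X(G+\lambda I)^{-1}.$$

The function $g_\lambda$ is supported in $[1/2,2]$ and has Lipschitz constant $O(1)$. Checking each eigenvalue gives

$$f(G)\,\chi(G/\lambda)=\Phi^0_\lambda\;g_\lambda(G/\lambda)\;\Phi^0_\lambda. \tag{5}$$

Stacks approximate the middle factor in the form $XZX$. Each factor $X$ then combines with $\Phi^0_\lambda$ into $\lambda G(G+\lambda I)^{-1}$, which we approximate by Nyström ridge regression.

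**Algorithm 3** Approximation of $f(G)$.

1. Set $\rho=\varepsilon/L$, $p=cL$ for a large constant $c$, and $D=\lceil8p\kappa^2\rceil$. Find $S$ satisfying (2) by Lemma 2, and read $C=GS$.
2. For each $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge\rho$:
   - Set up $T_\lambda\approx\lambda C(C^TC+\lambda W+\lambda\rho I)^{-1}C^T$ by Lemma 3.
   - Let $g_{\lambda,K}$ be the degree-$K$ trigonometric interpolant of the $2\pi$-periodization of $g_\lambda$, with $g_{\lambda,1/2}=0$.
   - For each power of two $1\le K\le2L\lambda/\rho$, write $g_{\lambda,K}-g_{\lambda,K/2}=\mathrm{Re}\sum_{l=0}^K\alpha_le^{\mathrm ils}$ with $\alpha_0$ real. Build a stack with these coefficients and
   $$N=\lceil32p\kappa^2\rceil\,\big\lceil K+1+L^6\lambda^2/(K\rho^2)\big\rceil .$$
   - Let $Z_\lambda$ be the entrywise real part of the sum of these stacks.
3. Return the symmetric part $\hat F$ of $\sum_\lambda T_\lambda^TZ_\lambda T_\lambda$, in implicit form.

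*Table 1.* Worst-case times for additive spectral error $\varepsilon\,\mathrm{Tr}(G)$, with $\varepsilon\ge1/n$. Logarithms are omitted, and matrix products are classical.

| METHOD | RANK-$k$ APPROXIMATION | $f(G)b$ |
|---|---|---|
| Randomized inner SVD (bound of Section 2.2) | $nk/\varepsilon^2$ | not treated |
| Nyström with full decomposition | $n/\varepsilon^2$ | $n/\varepsilon^2$ |
| Stacked ensembles | $nk/\varepsilon$ | $n/\varepsilon$ (optimal) |

### 3.2. Error Analysis

#### 3.2.1. Spectral Norm

The error of a stack grows only with the square root of its depth, although $D$ does not depend on the depth or the width.

**Proposition 2.** *Let $p\ge\max\{2,\ln n\}$, $D\ge8p\kappa^2$ and $N\ge32p\kappa^2(K+1)$. Put $\beta=\max_t\max_{s\in\mathbb R}\big|\sum_{l=t}^K\alpha_le^{\mathrm ils}\big|$. With probability at least $1-e^{-p}$, the output of Algorithm 2 satisfies*

$$\Big\|XZX-\phi(G/\lambda)\sum_{l=0}^K\alpha_le^{\mathrm ilG/\lambda}\Big\|_2\le e^2\kappa\beta\sqrt{32p(K+1)/N}.$$

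The scales now balance. Relative accuracy $\varepsilon/\lambda$ takes $\tilde O(\lambda^2/\varepsilon^2)$ experts, and each costs $\tilde O(\lambda^{-2})$. This leads to the main theorem.

**Theorem 1.** *Let $f$ be admissible. Run Algorithm 3 with a sufficiently small constant multiple of $\varepsilon$. Its output has the form $\hat F=CUC^T$, where $C$ consists of an expected $\tilde O(d_\varepsilon)$ rescaled columns of $G$, and w.h.p.*

$$\|f(G)-\hat F\|_2\le\varepsilon .$$

*The expected time to set up $\hat F$, and to multiply it by a vector, is*

$$\tilde O\big(nd_\varepsilon+\varepsilon^{-2}\big).$$

Because the bound is in the spectral norm, one $\hat F$ serves all vectors, including adaptively chosen ones. The entries that are read do not depend on $f$.

#### 3.2.2. Bilinear Forms

If only a number is wanted, the dependence on $n$ disappears. Here we assume that the trace is known and random indices can be drawn in constant time. Both are automatic for kernels with constant diagonal.

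**Theorem 2.** *Let $f$ be admissible, and let $u,v$ be unit vectors given by entry access. Then $u^Tf(G)v$ can be estimated to within $\varepsilon$, with probability at least $0.9$, in expected time $\varepsilon^{-2}\log^{O(1)}(8/\varepsilon)$.*

For example, $u^T(e^{\mathrm itG}-I)v$ can be estimated to within $\delta<t$ in time $\tilde O(t^2/\delta^2)$.

#### 3.2.3. Lower Bounds

Both theorems are tight already for $f(x)=x$. The arguments are of a standard kind, and the first is modelled on the block constructions of Fernandez et al. (2019).

**Theorem 3.** *Consider randomized, adaptive algorithms that succeed with probability $2/3$ on every psd matrix with diagonal entries $1/n$.*

*(a) Let $d\le1/(8\varepsilon)$ and $2d\mid n$. Finding $y$ with $\|y-Gb\|\le\varepsilon\|b\|$ requires $\Omega(nd)$ entries, even if $\mathrm{rank}(G)\le d$ is promised, so that $d_\varepsilon\le d+1$.*

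*(b) Let $\varepsilon\le1/20$ and $n\ge c\varepsilon^{-2}$ for a large constant $c$. Estimating $u^TGv$ to within $\varepsilon$ for unit $u,v$ requires $\Omega(\varepsilon^{-2})$ entries.*

Up to logarithms, Theorem 1 is therefore worst-case optimal for every $\varepsilon\ge1/n$. It is also optimal for each value of the effective dimension with $\varepsilon^{-2}\le nd_\varepsilon$. This includes all $\varepsilon\ge n^{-1/2}$, the usual range of statistical interest.

## 4. Applications

### 4.1. Low-rank Approximation

The function $(\sigma-\mu)_+$ is admissible. For $\mu=\sigma_{k+1}(G)$, it turns $G$ into a best rank-$k$ approximation in the spectral norm. A crude randomized SVD of the corresponding $\hat F$ therefore gives a sharp approximation of $G$.

**Corollary 1.** *In expected time $\tilde O\big(k(nd_\varepsilon+\varepsilon^{-2})\big)$, one can find explicit factors of a matrix $\hat G$ of rank at most $k$ such that, w.h.p.,*

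$$\|G-\hat G\|_2\le\sigma_{k+1}(G)+\varepsilon .$$

For a matrix with unit diagonal and $m\le n$, this gives error $\sigma_{k+1}+n/m$ in time $\tilde O(nmk)$. Compared with Section 2.2, the factor $\zeta^{1/q}$ is gone and $n/\sqrt m$ becomes $n/m$.

### 4.2. Spectral Embedding

A coordinate of a spectral embedding is an eigenvector. Any one of them can be approximated without computing those before it.

**Corollary 2.** *Given $\mu\in[0,1]$ within $\varepsilon$ of an eigenvalue of $G$, one can find in expected time $\tilde O(nd_\varepsilon+\varepsilon^{-2})$ a unit vector $v$ with $\|Gv-\mu v\|\le6\varepsilon$, w.h.p.*

This is the residual guarantee of Bhattacharjee et al. (2026), now in time $\tilde O(n/\varepsilon)$ for $\varepsilon\ge1/n$. It applies to the normalized affinity matrix of a psd kernel when the degrees are given.

## 5. Conclusion

At the accuracy that a Nyström sample supports in the worst case, applying a Lipschitz function of a psd matrix costs no more than reading the sample, up to logarithms. Ensembles of small experts achieve this once the experts are unbiased and composed in sparse layers.

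The result is theoretical. The logarithmic factors are large (our bound for the stacks is $O(L^{12}\varepsilon^{-2})$), and rounding errors are not analyzed. The matrix $U$ stays implicit, so we do not list all $m$ eigenpairs. If $\varepsilon$ is tiny and the spectrum decays quickly, a direct decomposition in time $\tilde O(nd_\varepsilon^2)$ remains faster. The corresponding question for indefinite matrices is left open.

## References

Alaoui, A. and Mahoney, M.W. Fast randomized kernel ridge regression with statistical guarantees. In *NIPS*, 2015.

Bakshi, A. and Tang, E. An improved classical singular value transformation for quantum machine learning. In *SODA*, 2024.

Bekas, C., Kokiopoulou, E., and Saad, Y. An estimator for the diagonal of a matrix. *Applied Numerical Mathematics*, 57, 2007.

Bhattacharjee, R., Musco, C., and Rutkowski, D. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.

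Campbell, E. Random compiler for fast Hamiltonian simulation. *Physical Review Letters*, 123, 2019.

Dereziński, M., Musco, C., and Yang, J. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. In *SODA*, 2025.

Fernandez, M., Woodruff, D.P., and Yasuda, T. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. In *ICML*, 2019.

Huang, D., Niles-Weed, J., Tropp, J.A., and Ward, R. Matrix concentration for products. *Foundations of Computational Mathematics*, 22, 2022.

Jin, S., Li, L., and Liu, J.-G. Random batch methods (RBM) for interacting particle systems. *Journal of Computational Physics*, 400, 2020.

Jin, Y. and Sidford, A. Principal component projection and regression in nearly linear time through asymmetric SVRG. In *NeurIPS*, 2019.

Koutis, I. Simple parallel and distributed algorithms for spectral graph sparsification. In *SPAA*, 2014.

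Kumar, S., Mohri, M., and Talwalkar, A. Ensemble Nyström method. In *NIPS 22*, 2010.

Leventhal, D. and Lewis, A.S. Randomized methods for linear constraints: Convergence rates and conditioning. *Mathematics of Operations Research*, 35, 2010.

Li, M., Kwok, J.T., and Lu, B.-L. Making large-scale Nyström approximation possible. In *ICML*, 2010.

Lloyd, S., Mohseni, M., and Rebentrost, P. Quantum principal component analysis. *Nature Physics*, 10, 2014.

Mézard, M. and Parisi, G. The Bethe lattice spin glass revisited. *European Physical Journal B*, 20, 2001.

Musco, C. and Musco, C. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In *NIPS*, 2015.

Musco, C. and Musco, C. Recursive sampling for the Nyström method. In *NIPS*, 2017.

Persson, D. and Kressner, D. Randomized low-rank approximation of monotone matrix functions. *SIAM Journal on Matrix Analysis and Applications*, 44, 2023.

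Ricard, É. and Xu, Q. A noncommutative martingale convexity inequality. *Annals of Probability*, 44, 2016.

Rudi, A., Carratino, L., and Rosasco, L. FALKON: An optimal large scale kernel method. In *NIPS*, 2017.

Schreiber, R. and Van Loan, C. A storage-efficient WY representation for products of Householder transformations. *SIAM Journal on Scientific and Statistical Computing*, 10, 1989.

Strohmer, T. and Vershynin, R. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15, 2009.

Swartworth, W. and Woodruff, D.P. Tight sampling bounds for eigenvalue approximation. In *SODA*, 2025.

Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Williams, C.K.I. and Seeger, M. Using the Nyström method to speed up kernel machines. In *NIPS 13*, 2001.

Zygmund, A. *Trigonometric Series*. Cambridge University Press, 1959.

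## A. Existing Results

For a random complex matrix $A$, let $|||A|||=(\mathbb E\|A\|_{S_p}^p)^{1/p}$, where $S_p$ is the Schatten $p$-norm.

**Fact 1** (Ricard & Xu, 2016; Huang et al., 2022). *If $p\ge2$ and $\mathbb E[B\mid A]=0$, then $|||A+B|||^2\le|||A|||^2+(p-1)|||B|||^2$.*

**Fact 2** (Tropp, 2012). *Let $A_j$ be symmetric $n\times n$ matrices.*

*(a) If the $A_j$ are independent, $0\preceq A_j\preceq rI$ and $\sum_j\mathbb EA_j=I$, then $\|\sum_jA_j-I\|_2\le1/4$ except with probability $2ne^{-1/(48r)}$.*

*(b) If the $A_j$ are fixed, $\|\sum_jA_j^2\|_2\le v$, and the signs are independent and uniform, then $\|\sum_j\pm A_j\|_2\le t$ except with probability $2ne^{-t^2/(2v)}$.*

**Fact 3** (Zygmund, 1959). *The degree-$K$ trigonometric interpolant of a 1-Lipschitz $2\pi$-periodic function at $2K+1$ equispaced points has uniform error $O(\log(2K)/K)$. Restricting a trigonometric polynomial of degree $K$ to an interval of frequencies increases its supremum norm by a factor $O(\log(2K))$.*

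**Fact 4** (Musco & Musco, 2015). *For $A\in\mathbb R^{n\times n}$, subspace iteration with $k$ Gaussian vectors and $O(\log n)$ steps finds, with probability $0.99$, an orthonormal $Q\in\mathbb R^{n\times k}$ with $\|A-QQ^TA\|_2\le2\sigma_{k+1}(A)$.*

We also use two standard facts. First, $O(L)$ steps of the power method find, w.h.p., a unit vector $u$ with $\|Au\|\ge0.9\|A\|_2$. Second, a linear straight-line program can be run backwards to apply its transpose, at the same cost up to a constant factor and the number of inputs and outputs.

## B. Preliminaries

This section builds $C$ and $T_\lambda$ from known techniques. Lemma 1 is randomized coordinate descent (Leventhal & Lewis, 2010). Lemma 2 combines repeated halving (Koutis, 2014) with diagonal estimation (Bekas et al., 2007). Lemma 3 uses the preconditioner of Rudi et al. (2017).

**Lemma 1.** *Let $W$ be an $m\times m$ psd matrix, $t>0$, $0<\eta<1/2$ and $A=W+tI$. There is a random matrix $B$, applicable in time $O\big(m(m+\mathrm{Tr}(W)/t)\log(m/\eta)\big)$, such that $\|A^{1/2}BA^{1/2}-I\|_2\le\eta$ with probability at least $1-\eta$.*

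*Proof.* To solve $Ay=b$, start at $y=0$. Repeatedly pick $j$ with probability $A_{jj}/\mathrm{Tr}(A)$ and add $(b-Ay)_j/A_{jj}$ to $y_j$. A step costs $O(m)$. Fixing the choices in advance defines a linear map $y=Bb$.

A step projects $A^{1/2}(y-A^{-1}b)$ orthogonally to $A^{1/2}e_j$. This multiplies its expected squared norm by at most $1-t/\mathrm{Tr}(A)$. After $q$ steps,

$$\mathbb E\|A^{1/2}BA^{1/2}-I\|_F^2\le m\,e^{-qt/\mathrm{Tr}(A)}.$$

Choose $q$ to make this at most $\eta^3$, and apply Markov's inequality. □

**Lemma 2.** *For $\rho=\varepsilon/L$, one can find $S$ in expected time $\tilde O(\rho^{-2})$ such that (2) holds w.h.p. Moreover, $m=O(L/\rho)$, $\mathbb Em=\tilde O(d_\rho)$ and $\mathbb E\,\mathrm{Tr}(W)=1$.*

*Proof.* Draw $m_0=\lceil c_1L/\rho\rceil$ random indices, and let $H$ have columns $x_i/\sqrt{m_0}$. Apply Fact 2(a) to the matrices

$$(G+\rho I)^{-1/2}(x_ix_i^T+\rho I)(G+\rho I)^{-1/2}/m_0,$$

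whose norms are at most $2/(\rho m_0)$. W.h.p., $HH^T+\rho I$ lies between $\frac34$ and $\frac54$ times $G+\rho I$.

Now perform $\ell=\lceil\log_2m_0\rceil$ halving rounds, with $\tau=1/(c_2L^3)$. In a round, let $h_j$ be the columns of the current $H$, let $W=H^TH$, and put $\Lambda=I-\rho(W+\rho I)^{-1}$. Then $\Lambda_{jj}=h_j^T(HH^T+\rho I)^{-1}h_j$.

Estimate $\Lambda_{jj}$ by averaging $b_j(\Lambda b)_j$ over $O(L/\tau^2)$ random sign vectors $b$, using Lemma 1 with $\eta=e^{-\Theta(L)}$ for the inverse. The rows of $\Lambda$ have norm at most 1. By Hoeffding's inequality, all estimates are within $\tau$ w.h.p. Keep the columns whose estimate exceeds $2\tau$. Delete each other column or multiply it by $\sqrt2$, according to a fair coin.

The change in $HH^T$ is $\sum\pm h_jh_j^T$, over columns with $\Lambda_{jj}\le3\tau$. After conjugation by $(HH^T+\rho I)^{-1/2}$, Fact 2(b) applies with $v=3\tau$. The relative change is $O(\sqrt{\tau L})\le1/(8\ell)$ w.h.p. for large $c_2$. Multiplying over the rounds gives (2).

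In every round $\mathbb EHH^T=G$, whether or not the estimates are accurate. Hence $\mathbb E\,\mathrm{Tr}(W)=1$, and Lemma 1 gives the running time. Concavity of $A\mapsto\mathrm{Tr}(A(A+\rho I)^{-1})$ gives $\mathbb E\,\mathrm{Tr}(\Lambda)\le d_\rho$. With accurate estimates, at most $\mathrm{Tr}(\Lambda)/\tau$ columns are kept without a coin. So the column counts satisfy $\mathbb Em_{t+1}\le\frac12\mathbb Em_t+d_\rho/\tau+1$, where the last term covers inaccurate estimates. Thus $\mathbb Em_\ell\le3+2d_\rho/\tau$. □

**Lemma 3.** *Let $S$ be as in Lemma 2 and $\rho\le\lambda\le1$. There is a random $m\times m$ matrix $\hat A$ such that $\Phi_\lambda=\lambda H\hat AC^T$ and $T_\lambda=X\Phi_\lambda=\lambda C\hat AC^T$ satisfy, w.h.p.,*

$$\|\Phi_\lambda\|_2\le\sqrt\lambda,\qquad\|T_\lambda-X\Phi_\lambda^0\|_2\le3\rho .$$

*The matrix $T_\lambda$ can be applied in expected time $\tilde O(nd_\rho+\rho^{-2})$.*

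*Proof.* Assume (2). Let

$$R=H(W+\rho I)^{-1}H^T=I-\rho(HH^T+\rho I)^{-1}.$$

Then $0\preceq R\preceq I$ and $\tilde G=XRX$, and (2) gives $0\preceq G-\tilde G\preceq2\rho I$.

Put $A=C^TC+\lambda(W+\rho I)$. Since $C^T(\tilde G+\lambda I)=A(W+\rho I)^{-1}C^T$,

$$\Phi^*:=\lambda HA^{-1}C^T=\lambda RX(\tilde G+\lambda I)^{-1}.$$

From $R^2\preceq R$ we get $\|\Phi^*\|_2^2\le\max_{\sigma\ge0}\lambda^2\sigma/(\sigma+\lambda)^2=\lambda/4$. Also,

$$X\Phi^*-X\Phi_\lambda^0=\lambda^2\big[(G+\lambda I)^{-1}-(\tilde G+\lambda I)^{-1}\big]$$

has norm at most $\|G-\tilde G\|_2\le2\rho$. It suffices to approximate $\Phi^*$ within $\rho/2$.

We have $A=H^T(G+\lambda I)H+\lambda\rho I$. By (2) and $\lambda\ge\rho$, this is within a factor 2 of $W^2+\lambda W+\lambda\rho I$. With $\Pi=(W+\rho I)(W+\lambda I)$, it follows that $\frac14\Pi\preceq A\preceq2\Pi$.

Both factors of $\Pi$ have their spectrum in $[\rho,4]$. Two uses of Lemma 1, with $\eta=e^{-\Theta(L)}\le\rho^2/800$, give a matrix $B$ with $\|\Pi^{1/2}B\Pi^{1/2}-I\|_2\le1/16$. So $\Theta=I-\frac12BA$ satisfies $\|\Pi^{1/2}\Theta\Pi^{-1/2}\|_2\le15/16$.

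Starting from zero, $q$ steps of $y\leftarrow y+\frac12B(b-Ay)$ apply $\hat A=(I-\Theta^q)A^{-1}$. Since $\lambda W\preceq\Pi\preceq4A$ and $C^TC\preceq A$,

$$\|\Phi_\lambda-\Phi^*\|_2\le\lambda\,\|H\Pi^{-1/2}\|_2\,(15/16)^q\,\|\Pi^{1/2}A^{-1}C^T\|_2\le2(15/16)^q .$$

Thus $q=O(L)$ suffices. Each step costs $O(nm+m^2)$ plus one application of $B$. □

## C. Proofs of the Spectral-Norm Results

**Proof of Proposition 1:**

Since $|1-w|=1$, each factor of

$$V=(I-wx_{i_J}x_{i_J}^T)\cdots(I-wx_{i_1}x_{i_1}^T)$$

is unitary. Applying the factors in order gives $Vy=y-\sum_la_lx_{i_l}$, where $a_l=w\,x_{i_l}^T\big(y-\sum_{r<l}a_rx_{i_r}\big)$. In matrix form, $(w^{-1}I+W_<)a=S_E^TXy$. Therefore

$$XEX=\|\nu\|_1\frac{\nu(\xi)}{|\nu(\xi)|}(V-I),$$

which has norm at most $2\|\nu\|_1$. By (1) and the generating function of the Poisson law,

$$\mathbb E[V\mid\xi]=\mathbb E[(I-wG)^J\mid\xi]=e^{-(1-\mathrm i\xi)G/\lambda}.$$

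Hence

$$\mathbb E\,XEX=\int\nu(\xi)\big(e^{-(1-\mathrm i\xi)G/\lambda}-I\big)d\xi=\varphi(G/\lambda)-\varphi(0)I=\varphi(G/\lambda).$$

Finally, $\xi$ has a finite fourth moment and $\lambda\le1$, so $\mathbb EJ^2=O(\lambda^{-2})$. □

**Proof of Proposition 2:**

Let $M_0=\phi(G/\lambda)$, and $M_t=\psi(G/\lambda)$ for $t\ge1$. These matrices have norm at most 1. The exact Horner recursion is $P_{K+1}=0$ and $P_t=M_t(\alpha_tI+P_{t+1})$. Then

$$\alpha_tI+P_{t+1}=\sum_{l=t}^K\alpha_l\,\psi(G/\lambda)^{l-t}.$$

By (3), $P_0$ is the matrix to be approximated. The matrix $\psi(G/\lambda)$ is normal with spectrum in the unit disk. By the maximum modulus principle, $\|\alpha_tI+P_{t+1}\|_2\le\beta$. Its Schatten $p$-norm is therefore at most $\bar\beta:=e\beta$.

Write $Y_{t,j}=XZ_{t,j}X$ and $\bar Y_t=\frac1N\sum_jY_{t,j}$. Then

$$Y_{t,j}=(XE_{t,j}X)\Big(\alpha_tI+\bar Y_{t+1}+\frac1D\sum_{a=1}^D(Y_{t+1,\pi_a}-\bar Y_{t+1})\Big).$$

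All nodes of a layer have the same law. We track the size of one node and the error of the layer average:

$$q_t=|||Y_{t,1}|||^2,\qquad\Delta_t=|||\bar Y_t-P_t|||^2 .$$

Let $\mathcal F$ be generated by the layers $t+1,\dots,K$. Given $\mathcal F$, the terms $Y_{t+1,\pi_a}-\bar Y_{t+1}$ are independent with mean zero. By the triangle inequality, each has $|||\cdot|||^2\le4q_{t+1}$. Apply $\|XE_{t,j}X\|_2\le\kappa$, and then Fact 1 once for each parent:

$$q_t\le\kappa^2\big(2\bar\beta^2+2\Delta_{t+1}+4p\,q_{t+1}/D\big). \tag{6}$$

Given $\mathcal F$, the nodes of layer $t$ are independent. By Proposition 1, their mean is $M_t(\alpha_tI+\bar Y_{t+1})$. So

$$\bar Y_t-P_t=M_t(\bar Y_{t+1}-P_{t+1})+\frac1N\sum_j\big(Y_{t,j}-\mathbb E[Y_{t,j}\mid\mathcal F]\big).$$

Applying Fact 1 once for each node gives

$$\Delta_t\le\Delta_{t+1}+4p\,q_t/N. \tag{7}$$

We claim that

$$q_t\le8\kappa^2\bar\beta^2,\qquad\Delta_t\le32p\kappa^2\bar\beta^2(K+1-t)/N\le\bar\beta^2. \tag{8}$$

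This holds for $t=K+1$. If it holds for $t+1$, then (6) and $D\ge8p\kappa^2$ give $q_t\le\kappa^2(2+2+4)\bar\beta^2$. Inequality (7) then gives the bound on $\Delta_t$.

By Markov's inequality, $\|\bar Y_0-P_0\|_2\le e\sqrt{\Delta_0}$ except with probability $e^{-p}$. □

**Proof of Theorem 1:**

There are $O(L)$ scales, each with $O(L)$ stacks. So (2), Lemma 3 and Proposition 2 hold simultaneously w.h.p. Fix a scale $\lambda$.

*The middle factor.* By Fact 3, $g_{\lambda,K}-g_{\lambda,K/2}$ has supremum norm $O(L/K)$, and its stack has $\beta=O(L^2/K)$. By Proposition 2 and the choice of $N$, the error of this stack is

$$O\Big(\frac{L^2}{K}\cdot\frac{K\rho}{L^3\lambda}\Big)=O\Big(\frac{\rho}{L\lambda}\Big).$$

The differences telescope to an interpolant of degree at least $L\lambda/\rho$, whose error is $O(\rho/\lambda)$. Multiplying the periodization of $g_\lambda$ by $\phi$ returns $g_\lambda$. Since $X$ and $G$ are real, taking real parts gives

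$$\|XZ_\lambda X-g_\lambda(G/\lambda)\|_2=O(\rho/\lambda). \tag{9}$$

*The outer factors.* Let $\Gamma=G^+g_\lambda(G/\lambda)$ and $T^0=X\Phi^0_\lambda$. Then $X\Gamma X=g_\lambda(G/\lambda)$, $\|\Gamma\|_2=O(1/\lambda)$ and $\|T^0\|_2\le\lambda$. By (5), $T^0\Gamma T^0=f(G)\chi(G/\lambda)$. Lemma 3 and (9) give

$$\|T_\lambda^T(Z_\lambda-\Gamma)T_\lambda\|_2=\big\|\Phi_\lambda^T\big(XZ_\lambda X-g_\lambda(G/\lambda)\big)\Phi_\lambda\big\|_2=O(\rho),$$

$$\|T_\lambda^T\Gamma T_\lambda-T^0\Gamma T^0\|_2\le(2\lambda+3\rho)\,\|\Gamma\|_2\cdot3\rho=O(\rho).$$

*Summing the scales.* The sum $\sum_\lambda\chi(\sigma/\lambda)$ takes values in $[0,1]$ and equals 1 on $[2\rho,1]$. On $[0,2\rho]$ we have $|f|\le2\rho$. The total error is therefore $O(L\rho)=O(\varepsilon)$. Symmetrization does not increase it, and rescaling $\varepsilon$ by a constant gives the stated bound. The form $CUC^T$ follows from the form of $T_\lambda$.

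*Time.* By (4), and since $K\le2L\lambda/\rho$, one stack takes expected time

$$O\big(L^2(K^2+L^6\lambda^2/\rho^2)\lambda^{-2}\big)=O(L^8\rho^{-2}).$$

Its coefficients take $O(K^2)$ operations. Lemmas 2 and 3 account for the remaining work, and $d_\rho\le Ld_\varepsilon$. Transposes are applied by reversing the linear computation. □

## D. Error Analysis for Bilinear Forms

**Proof of Theorem 2:**

Use the scales and stacks of Algorithm 3, but with $L=\lceil\ln(8/\varepsilon)\rceil$ and $p=2$. We replace $T_\lambda$ by a randomly stopped Kaczmarz iteration (Strohmer & Vershynin, 2009).

Draw $J\ge0$ with $\Pr(J>l)=(1+\lambda)^{-l-1}$, so that $\mathbb EJ=1/\lambda$. Start from $r_0=0$ and, with a fresh random index $i$ at each step, set

$$r_{l+1}=(I-x_ix_i^T)r_l+x_iv_i/\sqrt{G_{ii}} .$$

The second term has mean $Xv$ and mean squared norm at most 1. It is orthogonal to the first term. Thus $z(v)=\lambda r_J$ satisfies

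$$\mathbb Ez(v)=\lambda\sum_{l\ge0}\frac{(I-G)^lXv}{(1+\lambda)^{l+1}}=\Phi_\lambda^0v,\qquad\mathbb E\|z(v)\|^2\le\lambda^2\,\mathbb EJ=\lambda .$$

In each stack, set $y_{K+1,j}=0$ and

$$y_{t,j}=(XE_{t,j}X)\Big(\alpha_tz_{t,j}+\frac1D\sum_ay_{t+1,\pi_a}\Big),$$

where the $z_{t,j}$ are independent copies of $z(v)$. Output $\frac1N\sum_j(z'_j)^Ty_{0,j}$, where the $z'_j$ are independent copies of $z(u)$.

Each vector $z$ or $y$ is stored as a combination of vectors $x_i$, whose number has second moment $O(\lambda^{-2})$. Inner products between the $x_i$ are rescaled entries of $G$. So (4) still bounds the expected time.

Let $q_t=\mathbb E\|y_{t,1}\|^2$ and $\Delta_t=\mathbb E\|\frac1N\sum_jy_{t,j}-P_t\Phi_\lambda^0v\|^2$. The exact input to layer $t$ has squared norm at most $\lambda\beta^2$. The independent source adds variance at most $\lambda|\alpha_t|^2\le\lambda\beta^2$. Hence (6), (7) and (8) hold with $\bar\beta^2=2\lambda\beta^2$.

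Condition on the stack and average over the $z'_j$. As an estimate of $u^T\Phi^0_\lambda P_0\Phi_\lambda^0v$, the output has mean squared error at most

$$\lambda\Delta_0+\lambda q_0/N=O\big(\lambda^2\beta^2K/N\big)=O(\rho^2/L^2).$$

Sum the real parts over the $O(L^2)$ stacks. Interpolation contributes error $O(\rho)$ per scale, since $\|\Phi_\lambda^0\|_2^2\le\lambda$. The omitted scales contribute at most $2\rho$. By (5), the root mean squared error is $O(L\rho)=O(\varepsilon)$. Rescale $\varepsilon$ and apply Markov's inequality. □

## E. Proofs of the Lower Bounds

**Proof of Theorem 3:**

By Yao's principle, it suffices to treat deterministic algorithms on a random input.

(a) Give each index a class $c_i\in\{1,\dots,d\}$ and a sign $s_i$, and set $G_{ij}=s_is_j\mathbf 1[c_i=c_j]/n$. Half of the indices are public, have sign $+1$, and are divided evenly among the classes. The others are hidden and have independent uniform labels. Let $b$ be the indicator of the public half. Then $(Gb)_i=s_i/(2d)$.

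Reveal the label of a hidden index for free once it takes part in an off-diagonal query with nonzero answer, or in $d/2$ queries. The transcript then constrains each hidden index only through fewer than $d/2$ inequalities $c_i\ne c_j$. Given the transcript and all other labels, its class is uniform on more than $d/2$ values. So an off-diagonal query involving it is nonzero with probability at most $2/d$.

After $Q$ queries, the expected number of revealed indices is at most $4Q/d+4Q/d$. If $Q\le nd/320$, then with probability at least $0.9$ at least $n/4$ indices remain hidden. Their signs are still independent and uniform. With conditional probability at least $1/2$, at least half of them have $y_is_i\le0$. In that case,

$$\|y-Gb\|^2\ge\frac n8\cdot\frac1{4d^2}=\frac{\|b\|^2}{16d^2}>\varepsilon^2\|b\|^2 .$$

The algorithm thus fails with probability at least $0.45$.

(b) Let $G=ss^T/n$, where the signs $s_i$ are independent with common mean either $1/2$ or $1/2+5\varepsilon$. Let $u=v=\mathbf 1/\sqrt n$. Then $u^TGv$ is the squared empirical mean, which is within $\varepsilon$ of the squared true mean with probability $0.99$. An estimate within $\varepsilon$ therefore distinguishes the two cases. A query reveals at most two signs, each with Kullback–Leibler divergence $O(\varepsilon^2)$. The chain rule and Pinsker's inequality give $Q=\Omega(\varepsilon^{-2})$. □

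## F. Proofs of the Results in Section 4

**Proof of Corollary 1:**

For $\mu\ge0$, Theorem 1 gives $\hat F_\mu$ within $\varepsilon$ of $(G-\mu I)_+$. Run the iteration of Fact 4 on $\hat F_\mu$ a total of $O(L)$ times. Estimate each residual norm by the power method and keep the best run. W.h.p. this gives a matrix $B_\mu$ of rank at most $k$ and a number $e_\mu$ with

$$\|\hat F_\mu-B_\mu\|_2\le e_\mu\le3\sigma_{k+1}(\hat F_\mu).$$

This takes $\tilde O(k)$ products with $\hat F_\mu$. Since $\mathrm{rank}(\hat F_\mu)\le m$, we may use $\min\{k,m\}$ vectors, so orthogonalization costs $\tilde O(nmk)$.

Accept $\mu$ if $e_\mu\le3\varepsilon$. Any tested $\mu\ge\sigma_{k+1}(G)$ is accepted, because $(G-\mu I)_+$ then has rank at most $k$. Any accepted $\mu$ has $\|G-B_\mu\|_2\le\mu+4\varepsilon$.

Bisection on $\{0,\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$, with fresh randomness for each test, finds an accepted $\mu$ such that either $\mu=0$ or $\mu-\varepsilon$ was rejected. Then $\mu\le\sigma_{k+1}(G)+\varepsilon$. Return $B_\mu$, and run the whole procedure with $\varepsilon/5$. □

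**Proof of Corollary 2:**

Let $\ell=\lceil\log_2(1/\varepsilon)\rceil$ and $\eta=1/(100(\ell+1))$. For $0\le j\le\ell$, let $h_j(\sigma)$ equal 1 for $|\sigma-\mu|\le2^j\varepsilon$, equal 0 for $|\sigma-\mu|\ge2^{j+1}\varepsilon$, and be linear in between. Apply Theorem 1 with accuracy $\eta\varepsilon$ to the admissible function $2^j\varepsilon(h_j-h_j(0))$. After rescaling and adding $h_j(0)I$, we obtain $\hat F_j$ with $\|\hat F_j-h_j(G)\|_2\le\eta2^{-j}$.

Since $\|h_0(G)\|_2=1$, the power method finds a unit vector $v_{-1}$ with $\|\hat F_0v_{-1}\|\ge3/4$. Set $v_j=\hat F_jv_{j-1}$. All these vectors have norm at most 2, so $v_j=h_j(G)v_{j-1}+r_j$ with $\|r_j\|\le2\eta2^{-j}$. Because $h_jh_{j'}=h_j$ for $j<j'$,

$$v_\ell=h_0(G)v_{-1}+\sum_{j<\ell}h_{j+1}(G)r_j+r_\ell .$$

Hence $\|v_\ell\|\ge3/4-5\eta\ge1/2$. Using $\|G-\mu I\|_2\le2^\ell\varepsilon$ for the last term,

$$\|(G-\mu I)v_\ell\|\le2\varepsilon+\sum_{j=0}^{\ell}2^{j+2}\varepsilon\cdot2\eta2^{-j}\le3\varepsilon .$$

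Return $v_\ell/\|v_\ell\|$. The procedure uses $O(L)$ products, each covered by Theorem 1 at accuracy $\eta\varepsilon$. □
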